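# Federated GANs with Suboptimal Discriminators: Sharp Quadratic Guarantees for Universal Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated GAN trains one generator against discriminators that remain at the sites holding the data. Zhang et al. (2021) aggregate these discriminators through their odds. They prove that relative odds errors of size $\delta\le 1/8$ move the optimal generator by a relative error of at most $16\delta$. They also state that this linear rate is tight, and ask for a guarantee in terms of expected errors.

We show that the true rate is quadratic. We determine the exact worst case for every $\delta<1$, and it equals $\delta^2/4+O(\delta^3)$. We also remove the uniform assumption. If the weighted average Kullback–Leibler error of the sites is $\varepsilon$, the generator's density is at least $1-\varepsilon/2$ times the target density almost everywhere, and the constant $1/2$ is optimal. The quadratic rate extends to restricted generator classes and finite samples. For errors that change with the generator, we prove matching upper and lower bounds that show when a linear rate returns.

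## 1 Introduction

Generative adversarial networks (GANs) [2] can be trained on data that cannot be pooled. Each site keeps its own discriminator, and a server uses their feedback to train a common generator. When the sites have different distributions, the server must combine this feedback so that the generator learns their mixture $p$.

The Universal Aggregation GAN (UA-GAN) of Zhang et al. [1] does so by averaging the odds of the local discriminators. With optimal discriminators, the optimal generator is exactly $p$. Small sites will not have optimal discriminators, and the main quantitative result of [1] addresses this case. If all local odds have relative error at most $\delta\le1/8$ everywhere, the optimal generator $q^*$ satisfies
$$|q^*/p-1|\le16\delta$$
(Theorem 2 and Corollary 1 there). Theorem 3 of [1] asserts a matching linear lower bound. Remark 2 of [1] notes that a uniform assumption is poorly suited to imbalanced sites, and proposes the study of expected suboptimality.

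In this paper we show that, in the same model, *the error of the generator is of second order in the error of the discriminators*. Our contributions are as follows.

- We bound $q^*$ pointwise, with optimal constants, assuming only that the average local error is finite. This answers the question in [1] (Theorem 1).
- We replace $16\delta$ by the exact worst case, $\delta^2/4+O(\delta^3)$. In particular, the linear lower bound of [1] is false (Theorem 2).
- We prove second-order bounds for arbitrary generator classes and approximate minimizers, with a finite-sample version (Theorem 3).
- We let the errors depend on the generator with sensitivity $\kappa$, and show that the worst case has order $\min\{\delta,\delta^2+\kappa\delta\}$. We also give a sharp bound that assumes only small local excess losses (Theorems 4 and 5).

## 2 Related Work

**Federated GANs.** MD-GAN [3] averages the feedback of the sites, and Yonetani et al. [4] use the largest discriminator output. Odds aggregation, the multiplicative error model, and the Lagrange condition from which our analysis starts are due to [1]. We know of no later improvement of the bound in [1].

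**GANs with imperfect discriminators.** Biau et al. [5] bound the excess Jensen–Shannon divergence by $O(\delta^2)$ when the optimal discriminator can be approximated uniformly to accuracy $\delta$. Puchkin et al. [6] prove an oracle inequality with a fast sampling term and a discriminator term of the same order. Since the divergence is a squared distance, these bounds correspond to distance $O(\delta)$. They allow the error to depend arbitrarily on the generator. For the fixed errors of [1], we obtain divergence $O(\delta^4)$ when the target lies in the generator class, and Theorem 4 interpolates between the two regimes.

**Orthogonality.** Second-order dependence on a nuisance estimate is the theme of orthogonal statistical learning [7]. Kaji et al. [8] use an orthogonality condition in the asymptotic theory of parametric adversarial estimators. They observe that the variation of the estimated loss with the generator matters more than its level. Shen et al. [9] also study the asymptotic effect of discriminator estimation. Theorems 3 and 4 rest on the same principle as [7, 8], in a global and non-asymptotic form.

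**Density ratios.** Discriminators of the form $h/(h+q)$, with $h$ a separately parametrized model, appear in noise-contrastive estimation [10] and its adversarial versions [11, 12]. Freezing $h$ in such a discriminator gives exactly our fixed-error model. Theorem 5 uses the Bregman representation of the excess logistic loss due to Menon and Ong [13].

## 3 Method

We first set up the problem and explain why the linear term vanishes. We then state the guarantees. All proofs are in Appendix A.

**Notations and problem formulation.** Densities are taken with respect to a $\sigma$-finite measure, and pointwise statements hold almost everywhere. For statements of optimality we assume that this measure has no atoms. There are $K$ sites with densities $p_j$ and weights $\pi_j>0$ summing to one. The target is $p=\sum_j\pi_jp_j$. The value of a discriminator $D$ against a generator density $q$ is
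$$V_p(q,D)=\mathbb E_p\log D+\mathbb E_q\log(1-D).$$
Write $\mathrm{TV}(q,p)=\frac12\int|q-p|$ and $d(q)=\sqrt{2\,\mathrm{JS}(p,q)}$, where JS is the Jensen–Shannon divergence. The maximum of $V_p(q,\cdot)$ is $d(q)^2-\log4$, attained at $p/(p+q)$ [2]. We have $\mathrm{TV}(q,p)\le d(q)$; see (7) below.

Local errors are measured with
$$\phi(s)=s-1-\log s,\qquad k(a,b)=a\log\frac ab-a+b,\qquad \mathrm{KL}(p\|h)=\int k(p,h).$$
Here $k(0,b)=b$, $k(a,0)=\infty$ for $a>0$, and $h$ need not be normalized. Note that $k(a,b)=a\phi(b/a)$ for $a>0$, and that
$$0\le\phi(s)=\int_1^s\frac{u-1}{u}\,du\le\frac{(s-1)^2}{2\min\{1,s\}}.\tag{1}$$

**Universal aggregation.** The odds of $D$ are $\Phi(D)=D/(1-D)\in[0,\infty]$. Given $q$, the sites return discriminators $\widetilde D_{j,q}$. The aggregated discriminator and the generator's loss are defined by
$$\Phi(\widetilde D_{ua,q})=\sum_j\pi_j\Phi(\widetilde D_{j,q}),\qquad L(q)=V_p(q,\widetilde D_{ua,q}).$$

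**Assumption 1 (Fixed Errors).** There are functions $h_j\ge0$, independent of $q$, such that $\widetilde D_{j,q}=h_j/(h_j+q)$, with $0/0=0$. The errors are *multiplicative* if $h_j=\xi_jp_j$ with $\xi_j>0$.

The multiplicative case is the model analyzed in [1]. General $h_j$ also allow a discriminator to be positive outside the support of its site. With $h=\sum_j\pi_jh_j$, the loss becomes
$$L(q)=\int p\log\frac h{h+q}+q\log\frac q{h+q}.\tag{2}$$
In the multiplicative case $h=\xi p$, where $\xi=\sum_j(\pi_jp_j/p)\xi_j$ is a pointwise convex combination of the $\xi_j$.

**Intuition.** Put $r=q/p$. The Lagrange condition for (2) says that
$$\frac{\xi-1}{r+\xi}+\log\frac r{r+\xi}\;=\;\log\frac r{1+r}-\phi\Big(\frac{r+1}{r+\xi}\Big)$$
is constant in $x$. Each term on the left changes to first order in $\xi-1$. The right side shows that these changes cancel, because $\phi(1)=\phi'(1)=0$.

### 3.1 Theoretical Analysis of UA-GAN

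#### Analysis of Fixed Errors

Our first result needs no uniform control of any discriminator.

**Theorem 1 (Average Suboptimality Bound).** *Under Assumption 1, suppose that $\varepsilon=\sum_j\pi_j\mathrm{KL}(p_j\|h_j)$ is finite. Then $L$ has a unique minimizer $q^*$ over all densities, and*
$$\Big(1-\frac\varepsilon2\Big)p\;\le\;q^*\;\le\;p+\frac12\sum_j\pi_jk(p_j,h_j),\qquad \mathrm{TV}(q^*,p)\le\frac\varepsilon2.$$
*In none of the three inequalities can $1/2$ be replaced by a smaller constant.*

For multiplicative errors, $\varepsilon=\sum_j\pi_j\mathbb E_{p_j}\phi(\xi_j)$. If all $\xi_j\ge1/2$, then (1) gives
$$\mathrm{TV}(q^*,p)\le\frac12\sum_j\pi_j\,\mathbb E_{p_j}(\xi_j-1)^2.$$
Thus a poor discriminator is charged only in proportion to the weight of its site. The lower bound on $q^*$ also limits mode dropping: every event, however rare, keeps at least a fraction $1-\varepsilon/2$ of its probability.

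Under the uniform assumption of [1], the worst case can be found exactly. For $0<\delta<1$, let $W(\delta)$ be the unique positive solution of
$$\log\frac{2(1+W)}{2+W-\delta}=\frac{\delta}{2+W-\delta}.$$

**Theorem 2 (Exact Worst Case).** *Fix any $p_j$ and $\pi_j$, and let $0<\delta<1$. Taking the supremum over fixed multiplicative errors with $|\xi_j-1|\le\delta$,*
$$\sup\Big\|\frac{q^*}p-1\Big\|_{L^\infty(p)}=W(\delta),\qquad \frac{\delta^2}4\le W(\delta)\le\min\Big\{\frac{\delta^2}{4(1-\delta)},\frac{\delta^2}2\Big\}.$$
*The supremum of $\mathrm{TV}(q^*,p)$ lies in $[\delta^2/20,\,W(\delta)/4]$, and equals $(1+o(1))\delta^2/16$ as $\delta\to0$.*

At $\delta=1/8$, the bound of [1] is $2$, while $W(1/8)\le1/224$.

**Remark 1.** Theorem 3 of [1] asserts that $|\xi-1|\ge\gamma$, with $\gamma\le1/8$, forces $|q^*/p-1|\ge\gamma/16$ everywhere. Every $\xi$ with $|\xi-1|\equiv\gamma>0$ is a counterexample, since $W(\gamma)\le\gamma/28$. No other positive constant repairs the claim, since $W(\gamma)/\gamma\to0$. The argument in [1] replaces $\log\frac q{q+h}$ by $\log\frac q{q+p}$, which loses the cancellation described above.

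#### Restricted Generators and Finite Samples

Let $\mathcal Q$ be any class of densities, and put $d_{\mathcal Q}=\inf_{q\in\mathcal Q}d(q)$. An *$\eta$-minimizer* of a loss is an element of $\mathcal Q$ whose loss is within $\eta$ of the infimum over $\mathcal Q$.

**Theorem 3 (Second-Order Oracle Inequality).** *Assume fixed multiplicative errors with*
$$M=\Big(\sum_j\pi_j\mathbb E_{p_j}\phi(\xi_j)^2\Big)^{1/2}<\infty.$$

*(a) Every $\eta$-minimizer $\hat q$ of $L$ satisfies $d(\hat q)\le d_{\mathcal Q}+\sqrt\eta+\sqrt2M$.*

*(b) Suppose also that $\xi_j\ge1/2$, that $\mathcal Q$ is finite, and that $\pi_j=n_j/n$. Draw independent samples $X_{ji}\sim p_j$ for $i\le n_j$. Let $\widehat L$ be $L$ with $\mathbb E_p$ replaced by the average over all $n$ samples. For $0<\alpha<1$, put $t=\log(2|\mathcal Q|/\alpha)$. With probability at least $1-\alpha$, every $\eta$-minimizer of $\widehat L$ satisfies*
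$$d(\hat q)\le d_{\mathcal Q}+\sqrt\eta+\sqrt2M+5\sqrt{t/n}.$$

If $|\xi_j-1|\le\delta\le1/2$, then $M\le\delta^2$. The exponent matters in the federated setting. Suppose that $K$ equal sites fit their discriminators on separate data and reach the local accuracy $\|\xi_j-1\|_{L^4(p_j)}=O(\sqrt{Kt/n})$, with $\xi_j\ge1/2$. Then $M=O(Kt/n)$, so part (b) retains the pooled rate $\sqrt{t/n}$ for up to $\sqrt{n/t}$ sites. A linear bound would lose a factor $\sqrt K$.

#### Analysis of Generator-Dependent Errors

Retraining a discriminator may change its error. We therefore drop Assumption 1 and let $h_j=\xi_{j,q}p_j$ depend on $q$. Call the errors *$(\delta,\kappa)$-stable* if, for all $q$,
$$|\xi_{j,q}-1|\le\delta,\qquad \sum_j\pi_j\mathbb E_{p_j}|\xi_{j,q}-\xi_{j,p}|\le\kappa\,\mathrm{TV}(q,p).$$
Fixed errors have $\kappa=0$. When $\kappa=\infty$, the second condition is omitted.

**Theorem 4 (From Quadratic to Linear).** *Let $0<\delta\le1/2$ and $0\le\kappa\le\infty$, and put $\beta=\min\{\delta,\delta^2+2\kappa\delta\}$. For $(\delta,\kappa)$-stable errors, every $\eta$-minimizer of $L$ satisfies*
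$$d(\hat q)\le d_{\mathcal Q}+\sqrt\eta+\beta.$$
*Conversely, for any $p_j$ and $\pi_j$ there are $(\delta,\kappa)$-stable errors and a density $q_0$ such that $L(q)\le L(q_0)$ implies $\mathrm{TV}(q,p)\ge c\beta$. Here $c>0$ is an absolute constant.*

Finally, consider arbitrary discriminators, judged only by their training objective. Their excess losses are
$$\mathcal E_j(q)=\max_DV_{p_j}(q,D)-V_{p_j}(q,\widetilde D_{j,q}),\qquad \mathcal E(q)=\max_DV_p(q,D)-L(q).$$

**Theorem 5 (Excess Loss Bound).** *We always have $\mathcal E(q)\le\sum_j\mathcal E_j(q)$. Hence, if $\mathcal E_j\le e_j<\infty$ on $\mathcal Q$, every $\eta$-minimizer of $L$ satisfies*
$$d(\hat q)^2\le d_{\mathcal Q}^2+\eta+\sum_je_j.$$
*Conversely, let $q_0$ be any positive density with $d(q_0)^2<\sum_je_j$. There are discriminators with $\mathcal E_j\le e_j$ for which $q_0$ is the unique minimizer of $L$ over all densities.*

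Thus the weighted average of Theorem 1 has no analogue for arbitrary discriminators. The unweighted sum is necessary for every choice of weights.

**Remark 2 (Scope).** Like the bounds of [1], our results concern minimizers of the loss and do not assert convergence of a training algorithm. The distinction matters. An update that holds the discriminator fixed while differentiating is stationary at $q=h/\int h$, whose error can be linear in $\delta$. Minimizing (2) uses the dependence of the discriminator on $q$. This is available when the generator has a tractable density, as in [11, 12], and the sites can evaluate $h$.

### 3.2 Extension to Conditional GAN

Let $\omega_j(y)$ be the proportion of label $y$ at site $j$, for a finite set of labels. Draw labels from $\omega(y)=\sum_j\pi_j\omega_j(y)$, and aggregate with the normalized weights $\pi_j\omega_j(y)/\omega(y)$. The loss is then an $\omega$-average of losses of the form (2), one for each label. Theorems 1 and 2 apply to each conditional density. In particular, the joint distributions satisfy
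$$\mathrm{TV}(q^*,p)\le\frac12\sum_{j,y}\pi_j\omega_j(y)\,\mathrm{KL}\big(p_j(\cdot|y)\,\|\,h_j(\cdot|y)\big).$$

## 4 Conclusion and Future Work

We determined the worst-case effect of fixed discriminator errors on the optimal UA-GAN generator. The effect is quadratic, and it is controlled by a weighted average over the sites. A linear effect requires errors that change with the generator. It remains open whether neural discriminators can be trained to have small sensitivity $\kappa$, and whether a gradient method for implicit generators can attain the quadratic rate.

## References

[1] Y. Zhang, H. Qu, Q. Chang, H. Liu, D. Metaxas, C. Chen. Training federated GANs with theoretical guarantees: A universal aggregation approach. arXiv:2102.04655, 2021.

[2] I. Goodfellow et al. Generative adversarial nets. NeurIPS, 2014.

[3] C. Hardy, E. Le Merrer, B. Sericola. MD-GAN: Multi-discriminator generative adversarial networks for distributed datasets. arXiv:1811.03850.

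[4] R. Yonetani, T. Takahashi, A. Hashimoto, Y. Ushiku. Decentralized learning of generative adversarial networks from non-iid data. arXiv:1905.09684.

[5] G. Biau, B. Cadre, M. Sangnier, U. Tanielian. Some theoretical properties of GANs. arXiv:1803.07819.

[6] N. Puchkin, S. Samsonov, D. Belomestny, E. Moulines, A. Naumov. Rates of convergence for density estimation with generative adversarial networks. arXiv:2102.00199.

[7] D. Foster, V. Syrgkanis. Orthogonal statistical learning. Annals of Statistics, 2023.

[8] T. Kaji, E. Manresa, G. Pouliot. An adversarial approach to structural estimation. arXiv:2007.06169.

[9] X. Shen, K. Chen, T. Zhang. Asymptotic statistical analysis of $f$-divergence GAN. arXiv:2209.06853.

[10] M. Gutmann, A. Hyvärinen. Noise-contrastive estimation: A new estimation principle for unnormalized statistical models. AISTATS, 2010.

[11] C. Finn, P. Christiano, P. Abbeel, S. Levine. A connection between generative adversarial networks, inverse reinforcement learning, and energy-based models. arXiv:1611.03852.

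[12] R. Gao, E. Nijkamp, D. Kingma, Z. Xu, A. Dai, Y. N. Wu. Flow contrastive estimation of energy-based models. CVPR, 2020.

[13] A. Menon, C. S. Ong. Linking losses for density ratio and class-probability estimation. ICML, 2016.

[14] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

## A Proofs of Theorems in Section 3

### A.1 Analysis of Fixed Errors

For $a\ge0$ and $b>0$, define
$$F(y;a,b)=a\log\frac b{b+y}+y\log\frac y{b+y},\qquad g(y;a,b)=\partial_yF=\frac{b-a}{b+y}+\log\frac y{b+y},$$
with $F(0;a,b)=0$. Differentiation gives
$$\partial_yg=\frac{ay+b^2}{y(b+y)^2}>0,\qquad \partial_bg=\frac{a-b}{(b+y)^2}.\tag{3}$$
So $F$ is strictly convex in $y$, and $g$ increases from $-\infty$ to $0$ on $(0,\infty)$.

For $m>0$, let $c_m=\log\frac m{1+m}<0$, and let $Y_m(a,b)$ be the unique solution of $g(y;a,b)=c_m$. It is jointly continuous and homogeneous of degree one in $(a,b)$. It increases with $m$ and tends to $0$ as $m\downarrow0$. Put $R_m(s)=Y_m(1,s)$. By (3) and the implicit function theorem,
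$$R_m(1)=m,\qquad R_m(s)-m=\int_1^s\frac{(u-1)R_m(u)}{R_m(u)+u^2}\,du\ge0.\tag{4}$$

**Lemma 1.** *For $0<m\le1$, we have $ma\le Y_m(a,b)\le ma+\frac12k(a,b)$.*

**Proof.** If $a=0$, then $g(b/2;0,b)=\frac23-\log3>-\log2\ge c_m$. Hence $Y_m(0,b)\le b/2$, as required.

If $a>0$, homogeneity lets us take $a=1$ and $b=s$. The lower bound is (4). For the upper bound put $y(s)=m+\phi(s)/2$, so that $y'(s)=(s-1)/(2s)$. By (3),
$$\frac d{ds}\,g(y(s);1,s)=\frac{(s-1)\,[s^2-(2s-1)y]}{2sy(y+s)^2}.$$
The bracket is clearly nonnegative for $s\le1/2$. For $s>1/2$, the inequality $\log s\ge1-1/s$ gives $\phi(s)\le(s-1)^2/s$, and so
$$(2s-1)y\le(2s-1)\Big(1+\frac{(s-1)^2}{2s}\Big)\le2s-1+(s-1)^2=s^2.$$
Therefore $g(y(s);1,s)$ is smallest at $s=1$, where it equals $c_m$. Since $g$ increases in $y$, we get $R_m(s)\le y(s)$. ∎

**Proof of the bounds in Theorem 1.** The function $k$ is jointly convex, so
$$k(p,h)\le\sum_j\pi_jk(p_j,h_j),\qquad\int k(p,h)\le\varepsilon.\tag{5}$$
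In particular, $p=0$ on $\{h=0\}$, and the integrand of (2) vanishes there.

We first check that $L$ is finite. Since $k(a,b)\ge b/2-a\log2$, the function $h$ is integrable. So is $p\log(p/h)=k(p,h)+p-h$. On $\{h>0\}$, the inequalities $1+uv\le(1+u)(1+v)$ and $\log(1+u)\le u$ give
$$0\le-F(q;p,h)\le p\log(1+p/h)+q+h.$$
The right side is integrable for every density $q$.

Let $q_m=Y_m(p,h)$ on $\{h>0\}$, and $q_m=0$ elsewhere. By Lemma 1 and dominated convergence, $\int q_m$ is continuous in $m\in(0,1]$. It tends to $0$ as $m\downarrow0$ and is at least $1$ at $m=1$. Choose $m\le1$ with $\int q_m=1$.

For any density $q$, strict convexity gives
$$F(q;p,h)-F(q_m;p,h)\ge c_m(q-q_m)$$
on $\{h>0\}$, with equality only where $q=q_m$. On $\{h=0\}$ the corresponding inequality is $0\ge c_mq$, with the same equality condition. Integrating shows that $q^*=q_m$ is the unique minimizer.

Lemma 1 now gives $mp\le q^*\le mp+\frac12k(p,h)$. Integrating the upper bound yields $m\ge1-\varepsilon/2$. Together with (5) and $m\le1$, this proves both pointwise bounds. Finally,
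$$\mathrm{TV}(q^*,p)=\int(p-q^*)_+\le1-m\le\varepsilon/2.$$
Optimality of the constant is shown after the next proof. ∎

**Proof of Theorem 2.** The equation defining $W=W(\delta)$ is $g(1+W;1,1-\delta)=c_1$. Hence $W=R_1(1-\delta)-1$. For $u\le1$ we have $R_1(u)/(R_1(u)+u^2)\in[1/2,1]$, so (4) gives $\delta^2/4\le W\le\delta^2/2$. Lemma 1 and (1) give $W\le\delta^2/(4(1-\delta))$.

*Upper bounds.* We have $|\xi-1|\le\delta$ and $q^*=pR_m(\xi)$ for some $m\le1$. Since $R_m\le R_1$, formula (4) gives
$$0\le R_m(s)-m\le R_1(s)-1.$$
For $s\in[1-\delta,1]$, the right side is at most $W$, because $R_1$ decreases there. For $s\in[1,1+\delta]$, it is at most $\phi(s)/2\le\delta^2/4\le W$.

Thus $q^*/p$ takes values in $[m,m+W]$. This interval contains the mean $\mathbb E_p(q^*/p)=1$, so $|q^*/p-1|\le W$. A random variable confined to an interval of length $W$ has standard deviation at most $W/2$. Hence $\mathrm{TV}(q^*,p)\le W/4$.

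*Lower bounds.* Choose a set $A$ of $p$-probability $\theta\in(0,1)$, and let $\xi_j=1-\delta\mathbf 1_A$ for all $j$. Then $q^*/p$ equals $R_m(1-\delta)$ on $A$ and $m$ elsewhere. Normalization gives
$$1-m=\theta\,\big(R_m(1-\delta)-m\big)\le\theta W,\qquad \mathrm{TV}(q^*,p)=(1-\theta)(1-m).\tag{6}$$
As $\theta\to0$, we get $m\to1$ and $R_m(1-\delta)\to1+W$. So the supremum of the pointwise error is $W$.

For $\theta=1/2$ we have $m\ge1-\delta^2/4\ge3/4$, and (4) gives
$$\mathrm{TV}(q^*,p)=\frac{R_m(1-\delta)-m}4\ge\frac m{1+m}\cdot\frac{\delta^2}8.$$
The last expression is at least $3\delta^2/56>\delta^2/20$. As $\delta\to0$ it is asymptotic to $\delta^2/16$, and so is $W/4$. ∎

**Proof of optimality in Theorem 1.** In the preceding example, $\varepsilon=\theta\phi(1-\delta)$, and $\sum_j\pi_jk(p_j,h_j)=p\,\phi(1-\delta)$ on $A$. Consider the three ratios
$$\frac{1-m}\varepsilon,\qquad\frac{R_m(1-\delta)-1}{\phi(1-\delta)},\qquad\frac{\mathrm{TV}(q^*,p)}\varepsilon.$$
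By (6), each tends to $W(\delta)/\phi(1-\delta)\ge(1-\delta)/2$ as $\theta\to0$. Now let $\delta\to0$. ∎

### A.2 Restricted Generators and Finite Samples

Put $\Delta(q)=\int(p-q)^2/(p+q)$. Then
$$\mathrm{TV}(q,p)^2\le\tfrac12\Delta(q)\le d(q)^2\le\Delta(q).\tag{7}$$
The first inequality is Cauchy–Schwarz. For the others, write
$$d(q)^2=\int(p+q)\,\big[u\log2u+(1-u)\log2(1-u)\big],\qquad u=\frac p{p+q}.$$
The bracket lies between $\frac12(2u-1)^2$ and $(2u-1)^2$, by Pinsker's inequality and the $\chi^2$ bound on KL.

For multiplicative errors, with $r=q/p$, we have
$$L(q)=d(q)^2-\log4-\mathcal E(q),\qquad\mathcal E(q)=\mathbb E_p\,\rho(r,\xi),\tag{8}$$
where
$$\rho(r,s)=F(r;1,1)-F(r;1,s)=(1+r)\log\frac{r+s}{r+1}-\log s.$$
The set $\{p=0\}$ contributes nothing to $\mathcal E$, since the optimal and the aggregated discriminators both vanish there.

**Lemma 2.** *For $r\ge0$ and $s>0$, we have $0\le\rho(r,s)\le\phi(s)$. Moreover,*
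$$\rho(r,s)-\rho(1,s)\quad\text{lies between}\quad0\quad\text{and}\quad\phi(s)\,\frac{r-1}{r+1}.$$

**Proof.** We have $\rho(r,1)=0$ and
$$\partial_s\rho(r,s)=\phi'(s)\frac r{r+s},\qquad\partial_s[\rho(r,s)-\rho(1,s)]=\phi'(s)\frac{s(r-1)}{(r+s)(1+s)}.\tag{9}$$
Integrate from $1$ to $s$. The function $\phi'$ has constant sign on this interval, and $(r+s)(1+s)\ge s(1+r)$. ∎

**Lemma 3.** *Suppose that $|\Lambda(q)-C-d(q)^2|\le a\,d(q)+b$ on $\mathcal Q$, for constants $C$ and $a,b\ge0$. Then every $\eta$-minimizer of $\Lambda$ satisfies $d(\hat q)\le d_{\mathcal Q}+a+\sqrt{2b+\eta}$.*

**Proof.** For each $q\in\mathcal Q$, the inequality $\Lambda(\hat q)\le\Lambda(q)+\eta$ gives
$$(d(\hat q)-a/2)^2\le(d(q)+a/2)^2+2b+\eta.$$
Take square roots and then the infimum over $q$. ∎

**Proof of Theorem 3.** (a) The function $\phi^2$ is convex, so $\mathbb E_p\phi(\xi)^2\le M^2$ by Jensen's inequality. By (8), Lemma 2, Cauchy–Schwarz and (7),
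$$|L(q)-L(p)-d(q)^2|\le\mathbb E_p\Big[\phi(\xi)\frac{|r-1|}{r+1}\Big]\le M\sqrt{\Delta(q)}\le\sqrt2M\,d(q).\tag{10}$$
Apply Lemma 3.

(b) We use Bernstein's inequality [14, Theorem 2.10] in the following form. If independent variables $Z_i$ satisfy $\sum_i\mathbb E|Z_i|^\ell\le\ell!\,v/2$ for all integers $\ell\ge2$, then
$$\Big|\sum_i(Z_i-\mathbb EZ_i)\Big|\le\sqrt{2vt}+t$$
with probability at least $1-2e^{-t}$.

Let $f_q=\log\frac{\xi+1}{\xi+r}$. Since $\pi_j=n_j/n$,
$$[\widehat L(q)-\widehat L(p)]-[L(q)-L(p)]=\frac1n\sum_{j,i}\big(f_q(X_{ji})-\mathbb Ef_q(X_{ji})\big).\tag{11}$$
For $\ell\ge2$, using $\xi\ge1/2$,
$$\frac{|f_q|^\ell}{\ell!}\le e^{|f_q|}-1-|f_q|\le e^{f_q}+e^{-f_q}-2=\frac{(r-1)^2}{(\xi+1)(\xi+r)}\le\frac43\,\frac{(r-1)^2}{r+1}.$$
By (7), Bernstein's condition holds with $v=\frac{16}3n\,d(q)^2$. A union bound shows that, with probability at least $1-\alpha$, the absolute value of (11) is at most
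$$d(q)\sqrt{\frac{32t}{3n}}+\frac tn$$
for all $q\in\mathcal Q$. Combine this with (10) and apply Lemma 3 to $\widehat L$. The claim follows because $\sqrt{32/3}+\sqrt2<5$. ∎

### A.3 Analysis of Generator-Dependent Errors

**Proof of Theorem 4.** Formula (8) holds with $\xi_q=\sum_j(\pi_jp_j/p)\xi_{j,q}$ in place of $\xi$. On $[1-\delta,1+\delta]$ we have $\phi\le\delta^2$ and $|\phi'|\le2\delta$.

*Upper bound.* Lemma 2 gives $0\le\mathcal E\le\delta^2$, and hence $d(\hat q)^2\le d_{\mathcal Q}^2+\eta+\delta^2$. This proves the bound with $\delta$ in place of $\beta$.

For finite $\kappa$, write
$$\mathcal E(q)-\mathcal E(p)=\mathbb E_p[\rho(r,\xi_q)-\rho(r,\xi_p)]+\mathbb E_p[\rho(r,\xi_p)-\rho(1,\xi_p)].$$
By (9), the first term has absolute value at most $2\delta\,\mathbb E_p|\xi_q-\xi_p|\le2\kappa\delta\,\mathrm{TV}(q,p)$. By Lemma 2, the second lies between $-\delta^2\mathbb E_p(1-r)_+$ and $\delta^2\mathbb E_p(r-1)_+$. Therefore
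$$|\mathcal E(q)-\mathcal E(p)|\le(\delta^2+2\kappa\delta)\,\mathrm{TV}(q,p).\tag{12}$$
Now apply (7) and Lemma 3.

*Lower bound for $\kappa\le\delta$.* Use the fixed errors with $\theta=1/2$ from the proof of Theorem 2, and let $q_0$ be the unique minimizer. Then $\mathrm{TV}(q_0,p)\ge\delta^2/20\ge\beta/60$.

*Lower bound for $\kappa>\delta$.* Put $\lambda=\min\{\kappa,1\}$, so that $\lambda>\delta$ and $\beta\le3\lambda\delta$. Take errors that are constant in $x$:
$$\xi_{j,q}\equiv s(q)=1+\min\{\delta,\ \delta/2+\lambda\,\mathrm{TV}(q,p)\}.$$
They are $(\delta,\lambda)$-stable. Let $\tau=\lambda\delta/144$, and let $q_0=rp$, where $r=1\pm2\tau$ on two sets of $p$-probability $1/2$. Then
$$\mathrm{TV}(q_0,p)=\tau,\qquad s(q_0)-s(p)=\lambda\tau,\qquad d(q_0)^2\le\Delta(q_0)\le4\tau^2.$$

For $s$ between $s(p)$ and $s(q_0)$, we have $\phi'(s)\ge\delta/3$ and $r/(r+s)\ge1/4$. So (9) gives
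$$\rho(r,s(q_0))-\rho(r,s(p))\ge\lambda\delta\tau/12=12\tau^2.$$
Also, for $s\ge1$,
$$\partial_r^2\rho=-\frac{(s-1)^2}{(1+r)(r+s)^2}\ge-1.$$
Since $\mathbb E_p(r-1)=0$, Taylor's formula gives $\mathbb E_p[\rho(r,s(p))-\rho(1,s(p))]\ge-2\tau^2$. Altogether,
$$L(q_0)-L(p)\le4\tau^2-12\tau^2+2\tau^2=-6\tau^2.$$
On the other hand, (8) and (12) give $L(q)-L(p)\ge-3\lambda\delta\,\mathrm{TV}(q,p)$ for every $q$. Hence $L(q)\le L(q_0)$ implies
$$\mathrm{TV}(q,p)\ge\frac{2\lambda\delta}{144^2}\ge\frac{2\beta}{3\cdot144^2}.\qquad∎$$

**Proof of Theorem 5.** We may assume that all $\mathcal E_j(q)$ are finite. Let $\tilde v_j=\Phi(\widetilde D_{j,q})$ and $\tilde v=\sum_j\pi_j\tilde v_j$. We compare the integrands of the excess losses pointwise.

On $\{q>0\}$ the $\tilde v_j$ are finite. Put $v_j=p_j/q$ and $v=p/q$. The integrands are $qB(v_j,\tilde v_j)$ and $qB(v,\tilde v)$, where
$$B(v,\tilde v)=v\log\frac v{\tilde v}-(1+v)\log\frac{1+v}{1+\tilde v}.$$
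As in [13], this is the Bregman divergence of $z\log z-(1+z)\log(1+z)$. The second derivative of that function is $\sigma(z)^{-2}$, where $\sigma(z)=\sqrt{z(1+z)}$. Taylor's formula gives
$$B(v,\tilde v)=\int_0^1(1-u)\frac{(v-\tilde v)^2}{\sigma(uv+(1-u)\tilde v)^2}\,du,$$
with $0/0=0$.

Fix $u\in(0,1)$. Put $z_j=uv_j+(1-u)\tilde v_j$ and $a_j=|v_j-\tilde v_j|/\sigma(z_j)$. Since $\sigma$ is concave,
$$|v-\tilde v|\le\Big(\max_ja_j\Big)\sum_j\pi_j\sigma(z_j)\le\Big(\sum_ja_j^2\Big)^{1/2}\sigma\Big(\sum_j\pi_jz_j\Big).$$
Substituting in Taylor's formula gives $B(v,\tilde v)\le\sum_jB(v_j,\tilde v_j)$.

On $\{q=0\}$ the integrands are $p_j\log(1+1/\tilde v_j)$ and $p\log(1+1/\tilde v)$. Since $\tilde v\ge\pi_j\tilde v_j$ and the logarithm is concave,
$$\pi_j\log(1+1/\tilde v)\le\pi_j\log\Big(1+\frac1{\pi_j\tilde v_j}\Big)\le\log(1+1/\tilde v_j).$$
Multiply by $p_j$ and sum over $j$. Integrating over both sets proves $\mathcal E\le\sum_j\mathcal E_j$. The bound on $d(\hat q)$ follows from $L=d^2-\log4-\mathcal E$ and $\mathcal E\ge0$.

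For the converse, use optimal discriminators at every $q\ne q_0$, so that $L(q)\ge-\log4$ there. Choose $\theta<1$ with $\theta\sum_je_j>d(q_0)^2$. The set $S=\{p\le q_0\}$ has positive $q_0$-probability, and $v_j=p_j/q_0\le1/\pi_j$ on $S$.

For large $T$, choose disjoint sets $A_j\subset S$ of $q_0$-probability $\theta e_j/T$. At $q_0$, let site $j$ return odds $\exp(T)$ on $A_j$ and optimal odds elsewhere. Uniformly for bounded $v$, we have $B(v,\tilde v)=\log\tilde v+O(1)$ as $\tilde v\to\infty$. On $A_j$, both the local and the aggregated divergence are therefore $T+O(1)$. As $T\to\infty$,
$$\mathcal E_j(q_0)\to\theta e_j,\qquad\mathcal E(q_0)\to\theta\sum_je_j.$$
For large $T$, all constraints $\mathcal E_j\le e_j$ hold and $L(q_0)<-\log4$. So $q_0$ is the unique minimizer. ∎
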